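# Flying Blind: Global Model Merging Sets an Error Floor for Every Global Server in Constant-Step HALoS

Claude

*Autonomous unpublished manuscript*

## Abstract

Geo-distributed training hides slow links by letting each region keep working while its message to the global server is in flight. In HALoS (Kim et al., 2025), merging retains these in-flight updates locally, but they are never reported. The HALoS convergence bound has a constant term, and we show that with constant step sizes inside the regions, no global server can eliminate it. For $L$-smooth losses with bounded gradients, identical data and gradient variance $\sigma^2$, the smallest dimension-free floor on the squared gradient norm is
$$\Theta\Big(L^2\sigma^2H\big(\eta_w^2+\omega^2\eta^2R/\alpha\big)\Big),\qquad \omega=\min\{1,(1-\beta)R\}.$$
Here workers take $H\ge2$ steps of size $\eta_w$, each round has $R\ge2$ updates in flight, and $\eta$, $\beta$, $\alpha$ are the effective local step, local momentum and merging weight. The formula holds for small steps, an accumulation window comparable to $R$, and $\alpha\le\omega/2$. The merging term already arises for convex losses with additive Gaussian noise, and it persists for a time exponential in the dimension. The worker term persists forever in two dimensions, under state-dependent noise. Reporting the in-flight updates, which costs no extra communication, lets a suitable server remove the factor $1/\alpha$.

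## 1. Introduction

Language models are increasingly trained on accelerators in several regions connected by slow networks. Local SGD reduces traffic by having workers take many steps between messages. Much recent progress comes from improving what the server does with those messages. DiLoCo applies Nesterov momentum to them (Douillard et al., 2023), and Async-Local-SGD adapts this to asynchronous arrivals (Liu et al., 2024).

HALoS (Kim et al., 2025) places a local parameter server (LPS) in each region, below one global parameter server (GPS). An LPS sends the sum of $K$ updates to the GPS and keeps training. When the reply arrives, the LPS merges it into the local model with weight $\alpha$. Theorem 4.6 of Kim et al. bounds the squared gradient norm by a decaying term plus a multiple of
$$\frac{G\sigma^2}{(1-\beta_l)(1-\beta_g)}+L^2D_g^2+L^2D_l^2 .$$
In their notation, $\beta_l$ and $\beta_g$ are the two momenta, $\sigma^2$ is an LPS-level variance, and $D_g$ and $D_l$ are assumed bounds on staleness.

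It is unclear how much of this constant is necessary. A constant step size does not force a floor by itself. A server that chooses a starting point and sees the result of one SGD step obtains an unbiased gradient there, and it can then run any method it likes. One might therefore hope that a GPS with decaying steps, averaging, delay compensation or a learned correction would converge exactly.

**Our Approach.** We keep the workers and LPSs of HALoS, with constant step sizes, and allow the GPS to be *any* rule. It may store every message, compute without limit, and send arbitrary replies to individual regions. We then determine the smallest error that such a server can guarantee.

The main obstacle is that merging prevents the GPS from aiming. Unreported updates accumulate in each local model. As a result, the GPS cannot place a query near a chosen point, and a minimizer can hide there. A second obstacle lies one level lower: two losses with different minimizers can produce exactly the same distribution of worker updates.

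Our contributions, all for constant worker and LPS step sizes and $\alpha\le1/2$, are the following.

- **A merging floor for every GPS (Theorem 4.5).** For small steps and $R\ge2$, we prove an $\Omega(L^2\sigma^2H\omega^2\eta^2R/\alpha)$ lower bound that lasts for $e^{\Omega(d)}$ gradients in dimension $d$. It uses a convex loss and additive Gaussian noise, and it allows any number of regions.
- **An exact worker floor (Theorem 4.6).** For $H\ge2$ and $\eta_w\le1/L$, we construct two convex problems in the plane, with state-dependent noise, whose $H$-step SGD outputs have the same law from every starting point.
- **A matching server and a repair (Theorem 4.7).** An explicit GPS attains the sum of the two floors, up to a constant, in the regime of Theorem 4.4. Including in-flight updates in the next message removes $1/\alpha$ from its bound.

## 2. Related Work

**Geo-distributed Training with Overlap.** Streaming DiLoCo (Douillard et al., 2025) also mixes a delayed global model into a local one. LOSCAR-SGD (Maziane et al., 2026) proves non-convex guarantees for a delay-corrected merge. That analysis and the HALoS analysis are upper bounds for particular server rules. We know of no earlier lower bound on the cost of merging that holds for all servers.

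**Bias of Local SGD.** The closest work is that of Glasgow et al. (2022), who sharpen a construction of Woodworth et al. (2020). They show that $H$ small noisy steps can bias the iterate by $\Theta(L\eta_w^2\sigma H^{3/2})$, which corresponds to the scale of our worker term. Their convergence lower bound is for plain averaging, and they note that it does not cover a server learning rate. Patel et al. (2026) give lower bounds for plain Local SGD with heterogeneous data.

Khaled et al. (2025) analyze outer learning rates, momentum and acceleration, and their upper bounds all retain drift terms. Mangold et al. (2025) reduce bias by extrapolating across local step sizes. We show that at fixed local step sizes, the messages lack the information needed to remove the bias.

**Information-theoretic Limits.** The lower bounds of Woodworth et al. (2021) cover general algorithms with intermittent communication, but they vanish as the number of rounds grows. Devolder et al. (2014) study inexact oracles, including gradients evaluated at shifted points. In our setting every gradient is unbiased, and the protocol itself generates the shifts.

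Our proofs use several classical ideas. These include two-point testing, Gaussian change of measure, and hiding a region in high dimension (Nemirovski and Yudin, 1983; Singer and Vondrák, 2015). Non-uniqueness of roots of Markov kernels is also classical (Singer and Spilerman, 1976). Tangential noise that increases a radius deterministically appears in Kohn and Serfaty (2006).

## 3. Motivation

The goal is to find a point where the gradient of a loss $F$ is small. All workers sample from the same distribution, as in the main setting of HALoS.

Consider one region. In round $n$, let $\Delta_n$ be the sum of its reported updates, $\Phi_n$ the sum of its in-flight updates, and $\Theta^{(n)}$ the reply. HALoS restarts accumulation when the reply arrives (lines 14 and 18 of its Algorithm 1), so $\Phi_n$ is never sent. After $n$ merges, the local model is
$$\underbrace{(1-\alpha)^n\Theta_0+\sum_{j=1}^n(1-\alpha)^{n-j}\big((1-\alpha)\Delta_j+\alpha\Theta^{(j)}\big)}_{\text{known to the GPS}}+\underbrace{\sum_{j=1}^n(1-\alpha)^{n-j+1}\Phi_j}_{\text{unreported}} .$$

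The last sum contains the noise of roughly $HR/\alpha$ gradients. This suggests a squared uncertainty of order $\eta^2\sigma^2HR/\alpha$ about where the workers are.

This count is only a heuristic. Later messages carry information about the unreported sum through both curvature and momentum, and the GPS can adapt its replies to extract it. Our results show that, for small steps, curvature helps by at most a constant factor, while momentum contributes the factor $\omega^2$.

## 4. HALoS with an Arbitrary Global Server

### 4.1 Algorithm

There are finitely many regions, each starting from $\theta_0=\theta_0^+=\Theta_0$. Within a region, we number the workers' jobs $t=1,2,\dots$ in order of arrival.

1. **Workers.** Job $t$ starts from an earlier local model $q_{t,0}=\theta_{s(t)}$. With $g_{t,i}$ a stochastic gradient at the *query* $q_{t,i}$, it computes
$$q_{t,i+1}=q_{t,i}-\eta_wg_{t,i}\quad(0\le i<H),\qquad \delta_t=q_{t,H}-q_{t,0}.$$

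2. **Local Parameter Servers.** Fix $\beta\in[0,1)$, $b\in[\beta,1]$ and $\gamma>0$. Starting from $v_0=0$, the LPS computes
$$v_t=\beta v_{t-1}+(1-\beta)\delta_t,\qquad u_t=\gamma\big((1-b)\delta_t+bv_t\big),\qquad \theta_t=\theta^+_{t-1}+u_t. \tag{1}$$
A round has $P=K+R$ updates. The first $K$ updates $u_t$ sum to the message $\Delta_n$, and the remaining $R$ sum to $\Phi_n$. We have $\theta_t^+=\theta_t$ except at the end of a round, where
$$\theta^+_{nP}=(1-\alpha)\theta_{nP}+\alpha\Theta^{(n)}. \tag{2}$$

3. **Global Parameter Server.** A GPS is any measurable, possibly randomized rule that chooses each reply from the messages received so far. Once $T$ gradients in total have reached the LPSs, it outputs a point $\widehat\Theta_T$.

We call $\eta=\gamma\eta_w$ the *effective step*. To relate (1) to the usual momentum rules, let $m_t=\beta m_{t-1}+\delta_t$ and let $\eta_l$ be the LPS learning rate.

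| Rule | $u_t$ | $\gamma$ | $b$ |
|---|---|---|---|
| Heavy ball | $\eta_lm_t$ | $\eta_l/(1-\beta)$ | $1$ |
| Nesterov | $\eta_l(\delta_t+\beta m_t)$ | $\eta_l/(1-\beta)$ | $\beta$ |
| Kim et al., appendix | $\eta_l((1-\beta)\delta_t+\beta m_t)$ | $\eta_l(1-\beta+\beta^2)/(1-\beta)$ | $\beta/(1-\beta+\beta^2)$ |

Throughout, $0<\alpha\le1/2$. The value selected by Kim et al. is $1/4$.

**Comparison with HALoS.** Their Algorithm 1 is the case in which the GPS runs a momentum update. Their experiments also use AdamW, delayed Nesterov updates and learning-rate decay, which we do not model.

### 4.2 Convergence Analysis

We state the results here and prove them in the appendices.

**Assumption 4.1 (Loss).** The function $F:\mathbb R^d\to\mathbb R$ is $L$-smooth, $\|\nabla F\|\le G$, and $F(\Theta_0)-\inf F\le B$.

**Assumption 4.2 (Oracle).** A query $q$ returns a fresh sample $g$ from a law that depends only on $q$. It satisfies $\mathbb Eg=\nabla F(q)$ and $\mathbb E\|g-\nabla F(q)\|^2\le\sigma^2$, where $\sigma>0$.

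**Assumption 4.3 (Schedule).** The order of all events is fixed in advance and known to the GPS. Every region runs indefinitely, and $\max\{0,t-\tau\}\le s(t)<t$ for some finite $\tau$.

We place no bound on distances between models, since the dynamics determine them. For fixed $L$, $\sigma$, hyperparameters and schedule, define the *optimal floor*
$$\mathcal E=\sup_{G,B}\ \inf_T\ \sup_d\ \inf_{\rm GPS}\ \sup_{F,\ \rm oracle}\ \mathbb E\|\nabla F(\widehat\Theta_T)\|^2 .$$
Any dimension-free guarantee that is a decaying term plus a constant independent of $G$ and $B$ must have a constant of at least $\mathcal E$. Recall that $\omega=\min\{1,(1-\beta)R\}$.

**Theorem 4.4 (Optimal floor).** *Suppose that $H,R\ge2$, $R/8\le K\le8R$, $\alpha\le\omega/2$, and*
$$LH(\eta_w+2\eta P/\alpha)\le1/4. \tag{3}$$
*Under Assumptions 4.1–4.3, with universal implied constants,*
$$\mathcal E=\Theta\Big(\underbrace{L^2\sigma^2H\eta_w^2}_{\text{worker steps}}+\underbrace{L^2\sigma^2H\,\omega^2\eta^2R/\alpha}_{\text{merging}}\Big).$$

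This follows from three results, each valid in a wider range. Assumption 4.3 remains in force, and $c>0$ denotes a universal constant.

**Theorem 4.5 (Merging floor).** *Let $R\ge2$, $L\eta_wH\le1$ and $L\eta HP\le1/2$. There are $G$ and $B$, depending only on $L$, $\sigma$, the hyperparameters and the schedule, with the following property. For every $d$, every $T\le e^{0.4d}/4$ and every GPS, some convex $F$ satisfying Assumption 4.1, with oracle $\nabla F(q)+\mathcal N(0,\sigma^2I/d)$, gives*
$$\mathbb E\|\nabla F(\widehat\Theta_T)\|^2\ge c\,\omega^2\sigma^2\min\Big\{\frac{L^2\eta^2HR}{\alpha},\ \frac{L\eta R}{P}\Big\}.$$
*This remains true if the first $T$ queries and gradients are revealed to the GPS just before it outputs.*

**Theorem 4.6 (Worker floor).** *Let $H\ge2$ and $L\eta_w\le1$. There are two convex losses on $\mathbb R^2$ with oracles, satisfying Assumptions 4.1 and 4.2 for some $G$ and $B$, for which $H$ SGD steps of size $\eta_w$ have the same output law from every starting point. For every $T$ and every GPS, one of them gives*
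$$\mathbb E\|\nabla F(\widehat\Theta_T)\|^2\ge c\,\sigma^2\min\{L^2\eta_w^2H,\ L\eta_w\}.$$
*This remains true if the LPSs are also replaced by arbitrary rules acting on the $\delta_t$.*

**Theorem 4.7 (Upper bounds).** *Suppose that Assumptions 4.1–4.3 and (3) hold. Put*
$$V_1=P\min\{1,2(1-\beta)P\},\qquad V_2=\frac1\alpha\min\Big\{\frac{RP}{K},\ 16(1-\beta)^2R^2P\Big\}.$$

*(a) We have $\mathcal E\le14L^2\sigma^2H\big(\eta_w^2+\eta^2(V_1+V_2)\big)$.*

*(b) If the LPS sends $\Phi_{n-1}+\Delta_n$ in place of $\Delta_n$, with $\Phi_0=0$, then the optimal floor is at most $14L^2\sigma^2H(\eta_w^2+5\eta^2V_1)$.*

To deduce Theorem 4.4, note that (3) implies the step conditions of both lower bounds and makes the first entry of each minimum the smaller one. The condition on $K$ gives $V_2=O(\omega^2R/\alpha)$ and $V_1=O(\omega R)$. The latter is also $O(\omega^2R/\alpha)$, because $\alpha\le\omega/2$.

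**Influence of the merging weight $\alpha$.** In the regime of Theorem 4.4, the merging term is proportional to $1/\alpha$. The cause is the omission of in-flight updates, since Theorem 4.7(b) keeps the same merge and has no such factor. When $\omega=1$ and $\eta\ge\eta_w$, reporting these updates lowers the optimal floor by a factor $\Omega(1/\alpha)$. The message is still one vector per round.

**Influence of the two momenta.** Global momentum is part of the GPS, so no choice of it can beat the lower bounds. Local momentum changes what the GPS can learn. Once its memory $1/(1-\beta)$ exceeds $R$, reported updates predict unreported ones. At a fixed effective step, the merging term then falls as $((1-\beta)R)^2$ throughout the range of Theorem 4.4.

**Influence of the number of regions.** Neither floor decreases with the number of regions or workers, although $B$ in Theorem 4.5 may grow with it. Suppose that $K=O(R)$, $\omega=1$ and $\alpha\le L\eta HP$ in that theorem. The floor is then $\Omega(L\eta\sigma^2)$, which is the order of the usual noise term for a single SGD run with step $\eta$.

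**Scope.** Both floors vanish as the step sizes tend to zero. The oracle in Theorem 4.6 is tailored to $\eta_w$ and is not required to come from smooth sample losses. The oracle in Theorem 4.5 comes from the smooth convex losses $F(q)+\langle\xi,q\rangle$. Theorem 4.7 concerns the floor, and we do not claim that its server approaches the floor quickly. Whether the term $V_1$ is necessary outside the regime of Theorem 4.4 remains open.

## 5. Conclusion

With constant local step sizes, the constant term in the HALoS guarantee cannot be eliminated by a sharper analysis or a better global optimizer. In the regime of Theorem 4.4, we determined its smallest possible order, including the dependence on merging, in-flight work and local momentum. Going below it requires a change inside the regions, and reporting in-flight updates is one such change.

## References

- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.
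- A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.
- A. Douillard et al. Streaming DiLoCo with overlapping communication. arXiv:2501.18512, 2025.
- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.
- A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer. Understanding outer optimizers in Local SGD. arXiv:2509.10439, 2025.
- G.-W. Kim, J. Li, S. Gandham, O. Baldonado, A. Gangidi, P. Balaji, Z. Wang, A. Akella. HALoS: Hierarchical asynchronous Local SGD over slow networks for geo-distributed large language model training. *ICML*, 2025.
- R. Kohn, S. Serfaty. A deterministic-control-based approach to motion by curvature. *Communications on Pure and Applied Mathematics*, 2006.
- B. Liu et al. Asynchronous Local-SGD training for language modeling. arXiv:2401.09135, 2024.
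- P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. *AISTATS*, 2025.
- Y. Maziane, A. Mahran, A. Maranjyan, P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- B. Singer, S. Spilerman. The representation of social processes by Markov models. *American Journal of Sociology*, 1976.
- Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
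- B. Woodworth et al. Is Local SGD better than minibatch SGD? *ICML*, 2020.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

## Appendix A. A Pair of Hard Losses

Both lower bounds use the same losses. Given $r>0$ and a unit vector $e$, put $\varepsilon=Lr/128$. Let $F_0$ be the Huber function with
$$\nabla F_0(x)=\tfrac L2\,x\min\{1,r/\|x\|\},$$
and define
$$\psi(x)=\varepsilon\langle e,x\rangle\big(1-\|x\|^2/r^2\big)_+^2,\qquad F_\pm=F_0\pm\psi .$$

**Lemma A.1.** *The functions $F_\pm$ are convex and $L$-smooth. Their gradients have norm at most $Lr$ and agree on $\|x\|\ge r$, and their minimizers lie in $\|x\|<r$. Moreover, $\|\nabla\psi\|\le\varepsilon$, and for every $x$,*
$$\|\nabla F_+(x)\|^2+\|\nabla F_-(x)\|^2\ge\varepsilon^2/2. \tag{4}$$

*Proof.* Inside the ball, write $y=x/r$ and $s=1-\|y\|^2$. Then
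$$\nabla\psi=\varepsilon(s^2I-4syy^\top)e .$$
The matrix has eigenvalues among $s^2$ and $5s^2-4s$, both in $[-1,1]$. Hence $\|\nabla\psi\|\le\varepsilon$, and $\nabla\psi$ vanishes on the boundary. Differentiating again gives
$$\nabla^2\psi=\frac\varepsilon r\Big(-4s(ey^\top+ye^\top)-4s\langle e,y\rangle I+8\langle e,y\rangle yy^\top\Big).$$
Its norm is at most $(\varepsilon/r)(12\|y\|-4\|y\|^3)\le8\varepsilon/r=L/16$.

Thus $\nabla F_\pm$ is continuous, and the Hessian lies between $0$ and $LI$ on both sides of the sphere. This gives convexity and smoothness. The gradient norm is at most $Lr/2+\varepsilon$. The functions are coercive and have no stationary point in $\|x\|\ge r$.

The left side of (4) equals $2\|\nabla F_0\|^2+2\|\nabla\psi\|^2$. If $\|x\|\ge r/4$, then $\|\nabla F_0\|\ge Lr/8\ge\varepsilon$. Otherwise $s\ge15/16$, so both eigenvalues above exceed $1/2$ and $\|\nabla\psi\|\ge\varepsilon/2$. ∎

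## Appendix B. Proof of Theorem 4.5

We first record a standard change of measure.

**Lemma B.1.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a random seed followed by vectors $g_1,\dots,g_m\in\mathbb R^d$, with the same seed law. Suppose that under both laws, $g_j$ given the past is Gaussian with covariance $\sigma^2I/d$. Suppose the conditional means differ by $\mu_j$, where $\sum_j\|\mu_j\|^2\le\kappa\sigma^2$ for every history. Then $\mathbb P(A)^2\le e^{\kappa d}\,\mathbb Q(A)$ for every event $A$.*

*Proof.* Let $\xi_j$ be $g_j$ minus its conditional mean under $\mathbb P$, and take $\mu_j$ to be the $\mathbb P$-mean minus the $\mathbb Q$-mean. Then
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\frac d{\sigma^2}\sum_j\big(\langle\xi_j,\mu_j\rangle-\tfrac12\|\mu_j\|^2\big)\Big)\exp\Big(\frac d{\sigma^2}\sum_j\|\mu_j\|^2\Big).$$
The first factor has $\mathbb P$-expectation one, and the second is at most $e^{\kappa d}$. By Cauchy–Schwarz, $\mathbb P(A)^2\le\mathbb Q(A)\,\mathbb E_{\mathbb P}[d\mathbb P/d\mathbb Q]$. ∎

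Under the hypotheses of the theorem, set
$$k=\lfloor R/2\rfloor,\quad w=1-\beta^k,\quad J=\Big\lfloor\min\Big\{\frac1\alpha,\frac1{L\eta HP}\Big\}\Big\rfloor\ge2,\quad r=\frac{w\eta\sigma\sqrt{HkJ}}{256}.$$
The next lemma is the main step. It holds on every smooth loss, even one that the GPS knows.

**Lemma B.2 (The GPS cannot aim).** *For every $L$-smooth $F$ with the Gaussian oracle, every GPS, every point $x$, and every query $q_{t,i}$ with $s(t)>JP$,*
$$\mathbb P\big(\|q_{t,i}-x\|<r\big)\le e^{-0.4d}.$$

*Proof.* Condition on the seed of the GPS. Write $s=s(t)$, and choose $n\ge J$ with $nP<s\le(n+1)P$.

Take all jobs, in all regions, that arrive no later than job $s$ of the region in question. List their gradients in order of arrival, and in step order within each job. Append $g_{t,0},\dots,g_{t,i-1}$, and call the list $g=(g_1,\dots,g_m)$. The query $q_j$ that produces $g_j$ is a function of the earlier entries, and $q_{t,i}$ is a function of $g$. Given the past, $g_j$ is Gaussian with mean $\nabla F(q_j)$.

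*Step 1: a shift that the GPS cannot see.* In each of this region's rounds $n-J+1,\dots,n$, give weight $\chi=1$ to the first $k$ in-flight jobs and $\chi=-\beta^k$ to the next $k$. Give all other jobs weight zero, and let $\chi_j$ be the weight of the job containing $g_j$. For $a\in\mathbb R^d$, let $S_a$ be the translation $g_j\mapsto g_j-\chi_ja$.

This translation adds $\eta_wH\chi a$ to the output $\delta$ of each job. Consider one in-flight window, and measure changes in units of $\eta_wHa$. For $0\le l\le k$, the momentum $v$ changes by $1-\beta^l$ after $l$ jobs and by $\beta^l-\beta^k$ after $k+l$ jobs. The change is therefore zero after $2k$ jobs.

It follows that every $u_t$ outside these windows is unchanged. Hence *every message and every reply is unchanged*, and so is every query in another region.

Summing the recursion for $v$ shows that its changes over one window total $\sum\chi=kw$, where the sum is over the window's jobs. The partial sums of both $\chi$ and the changes in $v$ lie in $[0,k]$. By (1), one window therefore moves $\theta$ by $\eta Hkw\,a$ in total, and by at most $\eta Hk\|a\|$ at any intermediate time. Each merge multiplies the accumulated displacement by $1-\alpha$.

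Consequently, $S_a$ moves each $q_j$ by $c_ja$ and moves $q_{t,i}$ by $c_*a$. The coefficients are deterministic and satisfy
$$|c_j|\le\eta HkJ+\eta_wH|\chi_j|,\qquad c_*=\eta Hkw\sum_{l=1}^J(1-\alpha)^l\ge\frac{\eta HkwJ}4 .$$
The last inequality uses $(1-\alpha)^{1/\alpha}\ge1/4$.

Only job $t$ and this region's jobs in rounds $n-J+1,\dots,n+1$ can be affected. They account for at most $H((J+1)P+1)\le2HJP$ entries.

*Step 2: the cost of the shift.* Define $\mathbb Q_a(A)=\mathbb P(S_aA)$. Under $\mathbb Q_a$, the entry $g_j$ is conditionally Gaussian with mean $\chi_ja+\nabla F(q_j+c_ja)$. By smoothness and $L\eta_wH\le1$, the difference of means at an affected entry satisfies
$$\|\mu_j\|\le(2|\chi_j|+L\eta HkJ)\|a\| .$$
It is zero at all other entries. Since $\sum_j\chi_j^2\le2HkJ$, $k\le P$ and $L\eta HPJ\le1$,
$$\sum_j\|\mu_j\|^2\le\big(16HkJ+4HJP(L\eta HkJ)^2\big)\|a\|^2\le20HkJ\|a\|^2 .$$
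If $\|c_*a\|\le8r$, then $\|a\|\le\sigma/(8\sqrt{HkJ})$, and this sum is at most $\sigma^2/2$.

*Step 3: many disjoint targets.* A maximal $2r$-separated subset of the ball of radius $8r$ has at least $4^d$ points, by comparison of volumes. Let $c_*a$ range over such a set, and put $A=\{\|q_{t,i}-x\|<r\}$. The events
$$S_aA=\{\|q_{t,i}-x-c_*a\|<r\}$$
are disjoint, so $\mathbb Q_a(A)\le4^{-d}$ for some $a$. Lemma B.1 gives $\mathbb P(A)^2\le e^{d/2}4^{-d}\le e^{-0.8d}$. ∎

**The initial queries.** Lemma B.2 does not cover jobs launched before their region's $J$-th merge. Let $n_0$ be the total number of gradients that have arrived when every region has processed $JP+\tau$ jobs. All uncovered queries are among the first $n_0$ in arrival order. Set
$$G=Lr,\qquad\Lambda=100\,n_0\exp(n_0G^2/\sigma^2).$$

There are at least $\Lambda^d$ disjoint open balls of radius $r$ with centers within $2\Lambda r$ of $\Theta_0$. Run the given GPS on the loss $F\equiv0$ with Gaussian noise. One of these balls, with center $x$, receives one of the first $n_0$ queries with probability at most $n_0\Lambda^{-d}$.

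Translate the losses $F_\pm$ of Appendix A so that they are centered at $x$. They satisfy Assumption 4.1 with $B=Gr(2\Lambda+1)$, which does not depend on $d$ or $T$. Apply Lemma B.1 to the first $n_0$ gradients, comparing $F_+$ with the zero loss. Under $F_+$, one of these queries enters the ball with probability at most
$$\big(n_0\Lambda^{-d}e^{dn_0G^2/\sigma^2}\big)^{1/2}\le1/10 .$$

**Conclusion.** By Lemma B.2 and a union bound, the probability under $F_+$ that any of the first $T$ queries enters the ball is at most $1/10+Te^{-0.4d}<1/2$.

Run $F_+$ and $F_-$ with the same noise and seed. Unless a query enters the ball, the two runs have identical queries, gradients and output. By (4), their expected squared gradient norms sum to at least $\varepsilon^2/4$. One of them is therefore at least
$$\varepsilon^2/8=2^{-33}L^2w^2\eta^2\sigma^2HkJ .$$
Finally, $k\ge R/3$, $w\ge1-e^{-(1-\beta)R/3}\ge\omega/4$, and $J\ge\frac12\min\{1/\alpha,1/(L\eta HP)\}$. ∎

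## Appendix C. Proof of Theorem 4.6

Identify $\mathbb R^2$ with $\mathbb C$, and set
$$m=\min\{\lfloor H/2\rfloor,\lfloor1/(L\eta_w)\rfloor\},\qquad r=\eta_w\sigma\sqrt m/3,\qquad h=L\eta_w/2 .$$
Then $m\ge1$ and $hm\le1/2$. Use the losses $F_\pm$ of Appendix A with this $r$. An exact gradient step on $F_0$ maps $z$ to $f(|z|)z$, where $f(\rho)=1-h\min\{1,r/\rho\}$.

We construct Markov kernels $\mathcal S_\pm$ whose next point $z'$ has mean $z-\eta_w\nabla F_\pm(z)$ and variance at most $9r^2/m=\eta_w^2\sigma^2$. The oracle $g=(z-z')/\eta_w$ then satisfies Assumption 4.2, and its SGD step has kernel $\mathcal S_\pm$. Both chains will leave the disc $|z|<r$ within $m$ steps. Another $m$ steps will erase every difference between them.

We need two families of laws on the circle of radius $\rho$.

- For $|y|\le\rho$, let $C(y,\rho)$ be uniform on the two points $y\pm\mathrm i(y/|y|)\sqrt{\rho^2-|y|^2}$, with $y/|y|=1$ if $y=0$. It has mean $y$ and variance $\rho^2-|y|^2$.
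- For $|a|\le\rho/2$, let $\nu(\rho,a)$ have density $1+2\operatorname{Re}(\bar az)/\rho^2$ relative to the uniform law. It has mean $a$.

**Outside the disc.** For $|z|=\rho\ge r$, both kernels draw from $C(f(\rho)z,\rho')$, where
$$\rho'=\max\Big\{\rho-hr,\ \min\big\{\sqrt{\rho^2+3r^2/m},\,2r\big\}\Big\}.$$
Since $\rho'\ge r$, the chain never returns to the disc. The mean is correct because $\nabla F_\pm=\nabla F_0$ here. The variance $\rho'^2-(\rho-hr)^2$ is at most $3r^2/m+4hr^2\le5r^2/m$ if $\rho\le2r$, and at most $4hr^2$ otherwise.

On a given circle, this step multiplies $z$ by $\zeta$ or $\bar\zeta$ with equal probability, where $|\zeta|=\rho'/\rho$ and $\operatorname{Re}\zeta=f(\rho)$. Multiplication by $\zeta$ sends $\nu(\rho,a)$ to $\nu(\rho',\zeta a)$. Since the density is affine in $a$, one step maps
$$\nu(\rho,a)\ \longmapsto\ \nu(\rho',f(\rho)a). \tag{5}$$

**A mean that is erased.** From radius $r$, the successive radii are $\rho_j=r\sqrt{1+3j/m}$, reaching $2r$ at $j=m$. From radius $2r$, the radius stays fixed. Put
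$$\lambda=\prod_{j=0}^{m-1}\frac{f(\rho_j)}{f(2r)}\in(0,1),\qquad \mathcal J_a=\tfrac12\nu(r,a)+\tfrac12\nu(2r,-\lambda a)\quad(|a|\le r/2).$$
By (5), after $m$ steps both components lie on the circle of radius $2r$ and have opposite parameters. Thus *$m$ steps map every $\mathcal J_a$ to the uniform law on that circle*.

The mean of $\mathcal J_a$ is nevertheless $(1-\lambda)a/2$. To bound it below, note that
$$\frac{f(\rho_j)}{f(2r)}\le e^{-h(r/\rho_j-1/2)},\qquad\sum_{j=0}^{m-1}\frac r{\rho_j}\ge m\int_0^1\frac{dx}{\sqrt{1+3x}}=\frac{2m}3 .$$
Hence $\lambda\le e^{-hm/6}$. Since $hm\le1/2$, this gives $1-\lambda\ge hm/7$.

**Inside the disc.** Let $p=1/(2m)$, so that $h\le p\le1/2$. For $|z|<r$, put
$$y=\frac{1-h}{1-p}z,\qquad a_\pm=\mp\frac{2\eta_w\nabla\psi(z)}{p(1-\lambda)} .$$
Then $|z|\le|y|\le2r$ and $|a_\pm|\le56\varepsilon/L\le r/2$. Define
$$\mathcal S_\pm(z,\cdot)=(1-p)\,C\Big(y,\sqrt{|y|^2+r^2/m}\Big)+p\,\mathcal J_{a_\pm}.$$
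Its mean is $(1-h)z\mp\eta_w\nabla\psi(z)$, as required. Its variance is at most
$$\mathbb E|z'-y|^2\le r^2/m+p(4r)^2=9r^2/m .$$
Each step from inside either leaves the disc or increases $|z|^2$ by at least $r^2/m$. After $m$ steps, both chains are therefore outside.

**Equality of the $H$-step laws.** Composing kernels from left to right, we have
$$\mathcal S_+^H-\mathcal S_-^H=\sum_{j=0}^{H-1}\mathcal S_+^j(\mathcal S_+-\mathcal S_-)\mathcal S_-^{H-1-j}.$$
The difference $(\mathcal S_+-\mathcal S_-)(z,\cdot)$ is zero outside the disc and equals $p(\mathcal J_{a_+}-\mathcal J_{a_-})$ inside. Terms with $j\ge m$ vanish because the chain is already outside. If $j<m$, then $H-1-j\ge m$, and the remaining steps erase the difference. Thus $\mathcal S_+^H=\mathcal S_-^H$.

By induction over arrivals, everything observed or chosen by the servers has the same joint law under both losses. In particular, so does $\widehat\Theta_T$. By (4), one of the losses gives expected squared gradient norm at least
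$$\frac{\varepsilon^2}4=\frac{L^2\eta_w^2\sigma^2m}{4\cdot384^2}.$$
The theorem follows from $m\ge\min\{H/3,1/(2L\eta_w)\}$. ∎

## Appendix D. Proof of Theorem 4.7

**The server.** The GPS uses one region and replies $\Theta_0$ to the others. It divides that region's rounds into stages of $W$ rounds. Stage $\ell$ has an anchor $x_\ell$, with $x_0=\Theta_0$. On receiving the last message of a stage, the GPS sets
$$\hat g_\ell=-\frac1{\eta HKW}\sum_{n\text{ in stage }\ell}\Delta_n,\qquad x_{\ell+1}=x_\ell-\hat g_\ell/L .$$
With $x$ the latest anchor, it answers every message by
$$\Theta^{(n)}=x-\frac{1-\alpha}\alpha\,\frac PK\,\Delta_n .$$
After $S$ stages, it outputs one of $x_0,\dots,x_{S-1}$ uniformly at random.

**Notation.** Write $\|Y\|_*=(\mathbb E\|Y\|^2)^{1/2}$ and $\Gamma_\ell=\|\nabla F(x_\ell)\|_*$. Fix $G$. Below, "bounded" and $o(1)$ are uniform over the stage, the dimension and the instance. They are also uniform over $W$, except where $W$ is the variable tending to infinity.

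Let $\bar g_t=H^{-1}\sum_ig_{t,i}$, with $\bar g_t=0$ for $t\le0$. Equation (1) gives
$$u_t=-\eta H\sum_{l\ge0}\phi_l\,\bar g_{t-l},\qquad\phi_0=1-b\beta,\quad\phi_l=b(1-\beta)\beta^l\ \ (l\ge1).$$
The $\phi_l$ are nonnegative, nonincreasing and sum to one. Since $b\ge\beta$, we also have $\phi_0\le2(1-\beta)$. For a sequence $z$, write $(\phi\star z)_t=\sum_l\phi_lz_{t+l}$.

**Step 1: the offset from the anchor.** Let $o_n$ be $\theta^+_{nP}$ minus the anchor used in reply $n$, with $o_0=0$. While the anchor is unchanged, (2) gives
$$o_n=(1-\alpha)\big(o_{n-1}+\Phi_n-(R/K)\Delta_n\big). \tag{6}$$
When the anchor changes, its increment is also subtracted inside the bracket.

Since $\|g_{t,i}\|_*\le G+\sigma$, all updates and anchor increments are bounded in $\|\cdot\|_*$. By (6), so is $o_n$. By Assumption 4.3, so is $q_{t,i}-x_\ell$ for every job $t$ of stage $\ell$.

Call the position of a job within its stage its *depth*. Take a job $t$ of large depth, and let $nP<s(t)\le(n+1)P$. Unrolling (6) to the start of the stage gives
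$$q_{t,i}-x_\ell=-\eta H\sum_{t'}\big(\phi\star z^{(1)}+\phi\star z^{(2)}\big)_{t'}\,\bar g_{t'}-\eta_w\sum_{i'<i}g_{t,i'}+o(1). \tag{7}$$
The remainder tends to zero in $\|\cdot\|_*$ as the depth grows. The sequence $z^{(1)}$ is the indicator of $(nP,s(t)]$. For $j\ge1$, if round $n-j+1$ lies in the stage, then $z^{(2)}$ equals $(1-\alpha)^j$ on its in-flight jobs and $-(1-\alpha)^jR/K$ on its reported jobs. Elsewhere $z^{(2)}$ is zero.

**Step 2: the coefficients.** We have $\|\phi\star z^{(1)}\|_1\le P$ and $\|\phi\star z^{(1)}\|_\infty\le\min\{1,\phi_0P\}$. Hence $\|\phi\star z^{(1)}\|_2^2\le V_1$.

Next, $\|z^{(2)}\|_1\le2R(1-\alpha)/\alpha$ and $\|z^{(2)}\|_2^2\le RP/(K\alpha)$. By Young's inequality, the same bounds hold for $\phi\star z^{(2)}$.

The sequence $z^{(2)}$ sums to zero over each round, so its partial sums $Z$ satisfy $\|Z\|_2^2\le R^2P/\alpha$. Extended by zero to negative indices, $\phi$ has total variation $2\phi_0$. Summation by parts therefore gives
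$$\|\phi\star z^{(2)}\|_2\le2\phi_0\|Z\|_2\le4(1-\beta)R\sqrt{P/\alpha}.$$
Together, these estimates show that $\|\phi\star z^{(2)}\|_2^2\le V_2$.

Split each stochastic gradient in (7) into its conditional mean and its noise. The noises are martingale differences in arrival order, and the coefficients are deterministic. The noise part thus has $\|\cdot\|_*$-norm at most
$$D=\sigma\sqrt H\big(\eta_w+\eta\sqrt{V_1}+\eta\sqrt{V_2}\big).$$
By (3), the coefficients of the true gradients have total absolute value at most
$$H(\eta_w+2\eta P/\alpha)\le1/(4L).$$
Both $\phi$ and $z^{(2)}$ decay geometrically into the past. The total weight on jobs at least $j$ places before $t$ therefore tends to zero uniformly as $j\to\infty$.

**Step 3: distance of the queries.** Let $y(j)$ be the supremum of
$$\big(L\|q_{t,i}-x_\ell\|_*-\Gamma_\ell/3\big)_+$$
over all instances, $W$, stages $\ell$, and queries in jobs of depth at least $j$. It is finite by Step 1, and it is nonincreasing in $j$.

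By smoothness, queries in stage $\ell$ at depth at least $j$ satisfy $\|\nabla F(q_{t,i})\|_*\le4\Gamma_\ell/3+y(j)$. Apply (7) to a job of depth at least $2j$. Use this estimate for the jobs of depth at least $j$, and use the bound $G$ for earlier jobs. This yields
$$y(2j)\le LD+y(j)/4+o(1).$$
Hence $\lim_jy(j)\le4LD/3$.

**Step 4: descent.** We can write $\hat g_\ell=\sum_t\pi_t\bar g_t$ with deterministic weights satisfying $0\le\pi_t\le1/(KW)$ and $\sum_t\pi_t\le1$. Its noise part therefore has norm at most $\sigma/\sqrt{HKW}$.

For fixed $j$, the weight on jobs of stage $\ell$ with depth at least $j$ is at least $1-(j+\sum_ll\phi_l)/(KW)$. Consequently, as $W\to\infty$,
$$\|\hat g_\ell-\nabla F(x_\ell)\|_*\le\Gamma_\ell/3+y(j)+o(1).$$
Smoothness gives
$$F(x_{\ell+1})\le F(x_\ell)-\frac1{2L}\big(\|\nabla F(x_\ell)\|^2-\|\hat g_\ell-\nabla F(x_\ell)\|^2\big).$$
Taking expectations and summing over stages, we obtain
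$$\frac79\cdot\frac1S\sum_{\ell<S}\Gamma_\ell^2\le\frac{2LB}S+2\big(y(j)+o(1)\big)^2 .$$
Choose $j$, then $W$, then $S$ large. None of these choices depends on $d$. It follows that
$$\mathcal E\le\tfrac{32}7L^2D^2\le14L^2\sigma^2H\big(\eta_w^2+\eta^2(V_1+V_2)\big),$$
which proves (a).

**Reporting in-flight updates.** For (b), write $\Delta_n'=\Phi_{n-1}+\Delta_n$, and use
$$\Theta^{(n)}=x-\frac{1-\alpha}\alpha\Delta_n',\qquad\hat g_\ell=-\frac1{\eta HPW}\sum_{n\text{ in stage }\ell}\Delta_n' .$$
Equation (6) becomes $o_n=(1-\alpha)(o_{n-1}+\Phi_n-\Phi_{n-1})$. Unrolling it within a stage gives
$$o_n=(1-\alpha)\Phi_n-\alpha\sum_{j\ge1}(1-\alpha)^j\Phi_{n-j}+o(1),$$
where the sum runs over rounds of the stage.

The absolute values of these coefficients sum to at most $2$. Each $\Phi$ is a sum of at most $P$ consecutive updates, so the estimate for $z^{(1)}$ applies to it. The new sequence $z^{(2)}$ thus satisfies
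$$\|\phi\star z^{(2)}\|_2^2\le4V_1,\qquad\|z^{(2)}\|_1\le2R,$$
and it still decays geometrically. Since $P+2R\le2P/\alpha$, the rest of the proof applies with $4V_1$ in place of $V_2$, and with $P$ in place of $K$ in Step 4. This proves (b). ∎
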